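\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{lemmaS}{Lemma}
\renewcommand{\thelemmaS}{A\arabic{lemmaS}}
\newcommand{\eE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}

\title{\bf\Large False discovery control without sparsity for rough Gaussian functional graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
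Functional model-X knockoffs control the false discovery rate (FDR) when the law of the curves is known. In a graphical model, however, that law already determines the graph. We ask which edges can be found when the covariance is unknown, the graph may be dense, and the number of curves $p$ may far exceed the number of subjects $n$. We consider fully observed Gaussian curves that are locally as rough as Brownian motion. The covariance kernel of their increments is assumed to have $\alpha$ derivatives on each side of the diagonal, bounded in spectral norm by a known constant. An edge has order $r\in\{1,\dots,\alpha\}$ if the leading diagonal singularity of its precision kernel is a jump in the $(r-1)$th derivative. We prove that the minimax size of jump needed for detection is, up to logarithmic factors,
\[
\min\Big\{1,\ n^{-\frac{\alpha+1-r}{2\alpha+2}}+\big(p^{r-1}/n^{r}\big)^{\frac{\alpha}{2\alpha+2}}\Big\}.
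\]
A polynomial-time procedure attains this rate and controls the FDR for all $n$ and $p$. At a fixed jump size, edges of order one need only $O(\log p)$ subjects, and the threshold for order $r\ge2$ is $p^{1-1/r}$ up to logarithms. No power is claimed for edges without a diagonal singularity. We apply the results to historical function-on-function regression, to Gaussian Markov networks and to networks with unrecorded curves.
\end{abstract}

\section{Introduction}

A functional Gaussian graphical model (FGGM) joins two of $p$ random curves by an edge when they are dependent given all the others. Such models describe brain connectivity, where each region contributes one curve and regions can outnumber subjects. The standard estimators truncate each curve to a few principal component scores and assume that the graph is sparse (Qiao et al., 2019; Solea and Li, 2022; Zapata et al., 2022). Their theory concerns consistency, and does not give a prescribed false discovery rate (FDR) at a given sample size.

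Knockoffs provide such guarantees for variable selection (Barber and Cand\`es, 2015; Cand\`es et al., 2018) and for scalar graphs (Li and Maathuis, 2021). Qiao, Long and Li (2024) extended the model-X version to curves, and applied it to sparse functional regressions and to the FGGM. Their theory assumes exact knockoffs, whose construction uses the covariance operator. For the FGGM this operator determines the graph. Their implementation replaces it by a shrinkage estimate, which the theory does not cover.

Less is known when the covariance is unknown. Lundborg et al.\ (2022) showed that, without further restrictions, no test of conditional independence for Gaussian curves has power above its size. Their own test, and the asymptotic FDR procedure of Fang et al.\ (2024), require accurate regressions of each curve on the others. In high dimensions this calls for sparsity or similar structure. Scalar results point the same way: without structure, entries of a precision matrix cannot be estimated from far fewer than $p$ observations (Eldan, 2015; Verzelen and Gassiat, 2018). It might therefore seem that one must either know the covariance or assume sparsity.

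We show that for rough curves neither is needed, provided that an edge leaves a singularity on the diagonal of the precision kernel. Such singularities arise when the recent past of one curve drives another. Each passage through an intermediate curve smooths a singularity by one order. A singularity of order $r$ can thus be confounded only by paths of length at most $r$, however dense the graph is.

We work with Gaussian curves whose covariance is smooth on both sides of the diagonal, with a known bound in spectral norm (Conditions~\ref{c1} and~\ref{c2}). For this nonparametric class we obtain three results.

First, the $r$th jump of the precision kernel is an explicit polynomial of degree $r$ in the jumps of the covariance kernel (Lemma~\ref{l:jump}). This gives finite-sample FDR control without any regression or estimated inverse (Theorem~\ref{t:fdr}).

Second, with high probability the procedure finds all candidate edges whose $r$th jump exceeds, by a logarithmic factor,
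\begin{equation}\label{rate}
\rho_r(n,p)=n^{-\frac{\alpha+1-r}{2\alpha+2}}+\Big(\frac{p^{r-1}}{n^{r}}\Big)^{\frac{\alpha}{2\alpha+2}},
\end{equation}
where $\alpha\ge r$ is the smoothness (Theorem~\ref{t:power}). For a fixed jump size, and up to logarithms when $r\geq2$, the dimension may be exponential in $n$ for $r=1$, of order $n^2$ for $r=2$, of order $n^{3/2}$ for $r=3$, and so on.

Third, no valid test of a single edge can improve on the rate $\min\{1,\rho_r(n,p)\}$, for any $n$, $p$ and $r\le\alpha$ (Theorem~\ref{t:lower}). The proof hides a path of length $r$ in a dense random network and shows, by reflecting a posterior distribution, that the sign of the path cannot be seen.

Several ingredients have precedents. Our smoothness condition is a multivariate form of that of Sacks and Ylvisaker (1966). That short-time behaviour reveals direct couplings was used by Bresler et al.\ (2018) for Glauber dynamics. It was also used by Tyloo et al.\ (2021), who identify symmetric linearized networks from velocity correlations even when some nodes are unmeasured. Kong and Valiant (2018) estimate polynomials in a scalar covariance matrix from sample sizes of the form $p^{1-1/k}$. Our multiscale products adapt the hyperbolic truncation of Robins et al.\ (2008), and our selection step is the e-BH rule of Wang and Ramdas (2022). To our knowledge, the rate \eqref{rate} and its matching lower bound are new.

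Section~\ref{s:frame} gives the framework and the main theorems. Section~\ref{s:app} contains three applications, and Section~\ref{s:cons} constructs the estimators. The proofs are in Appendix~\ref{s:proofs}.

{\bf Notation}. Write $[p]=\{1,\dots,p\}$. We use $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_\cS$ for the Hilbert--Schmidt norm. Fix an integer $\alpha\ge1$ and a number $M\ge1$. A matrix-valued kernel $S$ on $[0,1]^2$ is \emph{smooth} if it is of class $C^\alpha$, and $|S|_\alpha$ is the largest spectral norm of its partial derivatives of total order at most $\alpha$. Put $V_>(t,s)=V(t,s)1\{t>s\}$. A kernel is \emph{piecewise smooth} if it equals $S+V_>$ with $S$ and $V$ smooth, and $\|K\|_\alpha\le x$ means that $K$ has such a representation with $|S|_\alpha+|V|_\alpha\le x$. Kernels are identified with integral operators, and functions of one variable with multiplication operators. Positive constants $c,C$ depend only on $\alpha$ and $M$ unless stated otherwise.

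\section{Edge selection framework}\label{s:frame}

\subsection{Definition}

Let $X=(X_1,\dots,X_p)^\T$ be a centred Gaussian process on $[0,1]$ with continuous paths, of which we observe $n$ independent copies. An unknown mean can be removed by differencing pairs of subjects. The edge set $E$ consists of the pairs $(j,k)$, $j\ne k$, for which $X_j$ and $X_k$ are dependent given the other $p-2$ curves.

\begin{condition}\label{c1}
For all $t,s\in[0,1]$,
\[
\cov\{X(t)-X(0),X(s)-X(0)\}=\int_0^{t\wedge s}\Lambda(u)\,du+\int_0^t\!\!\int_0^sG(u,v)\,dv\,du ,
\]
where $\|G\|_\alpha\le M$ and $\Lambda(t)\succeq M^{-1}I_p$. The function $\Lambda$ is of class $C^\alpha$, and its derivatives of orders $0,\dots,\alpha$ have spectral norm at most $M$.
\end{condition}

\begin{condition}\label{c2}
The map $t\mapsto\cov\{X(t),X(0)\}$ is of class $C^{\alpha+1}$, and $\var\{\int f^\T dX\mid X(0)\}>0$ for every nonzero $f\in L_2([0,1];\mathbb R^p)$.
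\end{condition}

Let $\cP$ be the class of laws that satisfy both conditions. Condition~\ref{c1} says that the generalized derivative $\dot X$ has covariance operator $\Sigma=\Lambda+G$. It allows a complete graph, but excludes common factors whose eigenvalues grow with $p$. Condition~\ref{c2} is qualitative and imposes no eigenvalue bound. The quadratic covariation of one fully observed subject equals $\int_0^t\Lambda$ almost surely (Baxter, 1956). Hence $\Omega=\Lambda^{-1}$ can be computed from the data, while $G$ is unknown.

Let $\Sigma_0$ be the covariance operator of $\dot X$ given $X(0)$. Write $G=S+V_>$ and $U(t,s)=\Omega(t)V(t,s)$. For a smooth kernel $K$, let $K_{ab}(s)=\partial_1^a\partial_2^bK(s,s)/(a!\,b!)$ be its Taylor coefficients on the diagonal.

\begin{lemma}\label{l:jump}
Suppose that Conditions~\ref{c1} and~\ref{c2} hold. Then $\Sigma_0$ has a bounded inverse $\Theta=\Omega+H$, where $H$ is piecewise smooth. For $r\in[\alpha]$, the jump $\theta_r(s)=\partial_1^{r-1}H(s+,s)-\partial_1^{r-1}H(s-,s)$, extended continuously to $[0,1]$, is
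\begin{equation}\label{poly}
\theta_r(s)=\sum_{m=1}^r(-1)^m\sum_{\mathbf a,\mathbf b}\gamma_{\mathbf a\mathbf b}\,U_{a_1b_1}(s)\cdots U_{a_mb_m}(s)\,\Omega(s).
\end{equation}
The inner sum is over nonnegative integers with $\sum_{i=1}^m(a_i+b_i)=r-m$, and, with $0^0=1$,
\[
\gamma_{\mathbf a\mathbf b}=(r-1)!\int_{1=x_0>x_1>\dots>x_m=0}\ \prod_{i=1}^mx_{i-1}^{a_i}x_i^{b_i}\,dx_1\cdots dx_{m-1}.
\]
If $j\ne k$ and $(j,k)\notin E$, then $\Omega_{jk}\equiv0$ and $\theta_{r,jk}\equiv0$ for every $r\in[\alpha]$.
\end{lemma}

For example, when $\Lambda=I_p$ we have $\theta_1=-V_{00}$ and $\theta_2=V_{00}^2-V_{10}$. The smooth part $S$ does not appear in \eqref{poly}.

\begin{definition}
Put $\theta_0=\Omega$ and $\Delta_{r,jk}=\sup_s|\theta_{r,jk}(s)|$. An edge $(j,k)$ has order $r\in\{0,\dots,\alpha\}$ if $\Delta_{r,jk}>0$ and $\Delta_{l,jk}=0$ for all $l<r$.
\end{definition}

Edges of order zero can be read from a single subject, so from now on we fix $r\in[\alpha]$. Formula \eqref{poly} shows that $\theta_r$ is bounded and Lipschitz in spectral norm, with constants that depend only on $\alpha$ and $M$.

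\begin{remark}
Suppose that each curve is differentiable a finite number of times, and that the vector of highest derivatives satisfies the two conditions, with the conditioning vector $X(0)$ of Condition~\ref{c2} enlarged to all initial values. Then Lemma~\ref{l:jump} and Theorems~\ref{t:fdr} and~\ref{t:power}, applied to these derivatives, hold for the graph of the original curves with the same proofs.
\end{remark}

\subsection{Edge statistics}\label{s:stat}

Define $\eta_m(\nu)=\nu^{-1/2}(1+p/\nu)^{(m-1)/2}$. Section~\ref{s:cons} constructs an estimator $\widehat\theta_r(s)$ from $r$ disjoint folds of $\nu$ subjects each.

\begin{lemma}\label{l:risk}
There is a constant $C_0=C_0(\alpha,M)$ such that, whenever $\eta_r(\nu)\le1$,
\[
\big[\eE\{\widehat\theta_{r,jk}(s)-\theta_{r,jk}(s)\}^2\big]^{1/2}\le C_0\{\log(e\nu)\}^{r-1}\rho_r(\nu,p)
\]
for every law in $\cP$, all $j,k\in[p]$ and all $s\in[0,1]$.
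\end{lemma}

Let $\cA$ be any prespecified nonempty set of candidate pairs, such as all pairs $j<k$, and let $q\in(0,1)$. Put
\[
N=\lceil3\log(n|\cA|/q)\rceil,\qquad\nu=\lfloor n/(rN)\rfloor,\qquad\lambda=3C_0\{\log(e\nu)\}^{r-1}\rho_r(\nu,p).
\]
Compute $\widehat\theta_r$ separately on $N$ disjoint blocks of $r\nu$ subjects. Let $T_{jk}(s)$ be the number of blocks with $|\widehat\theta_{r,jk}(s)|>\lambda$, and define
\[
W_{jk}=\frac1n\sum_{i=1}^n2^{-N}9^{T_{jk}(i/n)}.
\]
If $\nu=0$ or $\eta_r(\nu)>1$, set $W_{jk}=0$ instead. In every case, reset $W_{jk}=\infty$ when $\Omega_{jk}\not\equiv0$.

Let $\hat k$ be the largest $k'\ge1$ such that at least $k'$ of the statistics are at least $|\cA|/(qk')$. We select
\[
\widehat E=\{(j,k)\in\cA:W_{jk}\ge|\cA|/(q\hat k)\},
\]
and take $\widehat E=\emptyset$ if there is no such $k'$.

\begin{theorem}\label{t:fdr}
Suppose that Conditions~\ref{c1} and~\ref{c2} hold. For all $n$, $p$, $\cA$ and $q$,
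\[
\mathrm{FDR}=\eE\bigg[\frac{|\widehat E\setminus E|}{|\widehat E|\vee1}\bigg]\le q .
\]
\end{theorem}

\begin{theorem}\label{t:power}
Suppose that Conditions~\ref{c1} and~\ref{c2} hold. There is a constant $C_1=C_1(\alpha,M)$ such that, with probability at least $1-q/n$, the set $\widehat E$ contains every pair in $\cA$ that has order zero or satisfies
\begin{equation}\label{signal}
\Delta_{r,jk}\ge\delta_{n,r}:=C_1\{\log(en)\}^{r-1}\rho_r(n/N,p).
\end{equation}
\end{theorem}

There is no requirement on the number of edges, and a single strong edge can be selected.

\begin{remark}\label{r:adapt}
The order need not be known. Take $N=\lceil3\log(\alpha n|\cA|/q)\rceil$ and average the statistics $W_{jk}$ over $r\in[\alpha]$. The same proofs give Theorem~\ref{t:fdr}, and give Theorem~\ref{t:power} for all pairs that satisfy \eqref{signal} for some $r$.
\end{remark}

\subsection{Optimality}

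When $\cA=\{(1,2)\}$, controlling the FDR is the same as controlling the level of a test. Let $\cP_0\subset\cP$ consist of the laws with $X(0)=0$, $\Lambda=I_p$ and $\|G\|_\alpha\le1/2$. For these laws the spectrum of $\Sigma$ lies in $[1/2,3/2]$, so the following bound is not caused by ill-conditioning.

\begin{theorem}\label{t:lower}
There are constants $c,C>0$, depending only on $\alpha$, with the following property. Let $r\in[\alpha]$, $n\ge1$, $p\ge2$ and $0<\delta\le c$. Let $\psi$ be any test, based on $n$ fully observed subjects, such that $\eE_P\psi\le q$ for all $P\in\cP_0$ with $(1,2)\notin E$. Then there is a law $P\in\cP_0$ under which $(1,2)$ is an edge of order $r$, $\Delta_{r,12}\ge\delta$, and
\[
\eE_P\psi\le q+C\{\delta/\rho_r(n,p)\}^{1/r}.
\]
\end{theorem}

For $q\le1/4$, let $\delta_r^*(n,p)$ be the infimum of those $\delta$ for which some test of the pair $(1,2)$ has level $q$ on $\cP$ and power at least $3/4$ at every law in $\cP$ with $\Delta_{r,12}\ge\delta$.

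\begin{corollary}\label{cor:minimax}
With constants that depend only on $\alpha$, $M$ and $q$,
\[
c\min\{1,\rho_r(n,p)\}\le\delta_r^*(n,p)\le C\{\log(en)\}^{2r}\min\{1,\rho_r(n,p)\}.
\]
\end{corollary}

For $r=1$ the rate does not involve $p$. For $r\ge2$ there are three regimes. If $p\le n^{1+1/\alpha}$, the first term of \eqref{rate} dominates and the rate is the same as for two curves. If $n^{1+1/\alpha}<p\le n^{r/(r-1)}$, the second term dominates. If $p/n^{r/(r-1)}\to\infty$, the worst-case power against a jump of size $c$ is at most $q+o(1)$.

\begin{remark}
The results have the following limits. The procedure uses $\alpha$ and $M$, and we have not optimized $C_0$ or studied numerical performance. Edges with no jump of order at most $\alpha$ receive no power guarantee. Theorem~\ref{t:lower} applies to methods that control the FDR for every candidate set, and to methods that control the familywise error rate. It makes no claim about methods that control the FDR only for one large candidate set.
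\end{remark}

\section{Applications}\label{s:app}

\subsection{High-dimensional function-on-function regression}

Treat $X_p$ as a response that follows the historical linear model (Malfait and Ramsay, 2003)
\[
X_p(t)=\sum_{j<p}\int_0^t\beta_j(t,s)X_j(s)\,ds+B(t),
\]
where $B$ is a Brownian motion independent of the covariates $X_{-p}$. Suppose that $X_{-p}$ satisfies Conditions~\ref{c1} and~\ref{c2}. Suppose also that $\cov\{X_{-p}(t),X_{-p}(0)\}$ and the row vector $\beta=(\beta_j)_{j<p}$ have continuous derivatives of orders $0,\dots,\alpha+1$ with bounded norm. Differentiation gives
\[
\dot X_p=K_>\dot X_{-p}+K(\cdot,0)X_{-p}(0)+\dot B,\qquad K(t,s)=\beta(t,t)+\int_s^t\partial_1\beta(t,u)\,du .
\]
By Lemma~\ref{l:calc}, the joint law lies in $\cP$ for a value of $M$ that does not depend on $p$. Moreover $\Theta_{pj}=-(K_j)_>$. If $\beta_j(t,s)=(t-s)^{r-1}b_j(t,s)/(r-1)!$ with $b_j$ smooth, then $\theta_{r,pj}(s)=-b_j(s,s)$ and the lower jumps vanish.

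With $\cA=\{(p,j):j<p\}$, the null hypotheses are those of Qiao, Long and Li (2024). Theorem~\ref{t:fdr} controls the FDR although the covariate law is unknown and $\beta$ may be dense. With probability at least $1-q/n$, all covariates with $\sup_s|b_j(s,s)|\ge\delta_{n,r}$ are selected. In particular, a covariate that acts without delay is found once $\sup_s|\beta_j(s,s)|\ge C\{\log(np/q)/n\}^{\alpha/(2\alpha+2)}$.

\subsection{High-dimensional Markov FGGM}

Let $dX(t)=A(t)X(t)\,dt+dB(t)$, where $X(0)$ is centred Gaussian and independent of the standard Brownian motion $B$. Let $\alpha\ge2$ and $A\in C^\alpha$, and suppose that $\var X(0)$ and the derivatives of $A$ of orders $0,\dots,\alpha$ have bounded spectral norm. With $K(t,s)=A(t)$ we have $\dot X=(I-K_>)^{-1}\{\dot B+AX(0)\}$. Lemma~\ref{l:calc} again places the law in $\cP$, and $\Theta=(I-K_>)^*(I-K_>)$. Hence
\[
H(t,s)=-A(t)1\{t>s\}-A(s)^\T1\{t<s\}+\int_{t\vee s}^1A(u)^\T A(u)\,du,
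\]
so that $\theta_1=A^\T-A$ and $\theta_2=-A'-A^\T A$.

If the $(j,k)$ entries of both jumps vanish identically, then $H_{jk}$ is constant, and the two curves can interact only through their values at $0$ and $1$. Every other edge has order one or two. By Remark~\ref{r:adapt}, all such edges with jumps above a fixed size can be selected from $\sqrt p$ subjects, up to logarithms, even when $A$ is dense.

\subsection{Unrecorded curves}

Suppose that $\Lambda$ is diagonal and $r=1$. The estimator $\widehat\theta_{1,jk}$ then involves only $X_j$ and $X_k$, and none of the tuning constants depends on $p$. Theorems~\ref{t:fdr} and~\ref{t:power} therefore remain valid when the curves that belong to no candidate pair are never recorded. The FDR still refers to conditional independence given \emph{all} curves, recorded or not.

Order one is the only positive order with this property. Suppose that a test uses only $X_1$ and $X_2$, and has level $q$ on $\cP_0$ for every $p$. Letting $p\to\infty$ in Theorem~\ref{t:lower} shows that its worst-case power against jumps of size $c$ and order $r\ge2$ is at most $q$.

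\section{Constructing the jump estimators}\label{s:cons}

\subsection{Construction}

Fix $s\in[0,1]$. Let $h_0$ be the largest power of two with $(2\alpha+1)h_0\le1$, and put $h_\ell=2^{-\ell}h_0$ for $\ell\ge0$. At level $\ell$, choose $2\alpha+1$ consecutive dyadic subintervals of $[0,1]$ of length $h_\ell$ whose union contains $s$. Call the first $\alpha$ of them the left intervals and the last $\alpha$ the right intervals.

For $0\le a<\alpha$, let $f_a^-$ and $f_a^+$ be the linear combinations of the indicators of the left and right intervals, respectively, that satisfy
\begin{equation}\label{mom}
\int f_a^\pm(t)(t-s)^{a'}dt=1\{a'=a\},\qquad0\le a'<\alpha .
\end{equation}
These systems are nonsingular, because a polynomial with zero integral on $\alpha$ disjoint intervals has $\alpha$ roots. After rescaling by $h_\ell$, they depend continuously on an offset that ranges over a compact set. Therefore $|f_a^\pm|\le Ch_\ell^{-a-1}$.

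For each subject put $\xi_a^\pm=\int f_a^\pm dX\in\mathbb R^p$. Given a fold of $\nu$ subjects, let $\widehat V_{ab,\ell}$ be the average over the fold of
\[
\xi_a^+(\xi_b^-)^\T-\xi_a^-(\xi_b^+)^\T .
\]
The second product exchanges the roles of past and future. It serves as a control that removes the smooth part of the covariance. Set
\[
\widehat U_{ab,\ell}=\sum_{a'=0}^a\frac{\Omega^{(a')}(s)}{a'!}\,\widehat V_{a-a',b,\ell},\qquad D_{ab,\ell}=\widehat U_{ab,\ell}-\widehat U_{ab,\ell-1},\qquad\widehat U_{ab,-1}=0 .
\]
Write $D^{(i)}$ for the matrices computed from fold $i\in[r]$. We obtain $\widehat\theta_r(s)$ from \eqref{poly} by replacing each product $U_{a_1b_1}\cdots U_{a_mb_m}$ with
\begin{equation}\label{cross}
\sum_{\ell_1+\dots+\ell_m\le L_m}D^{(1)}_{a_1b_1,\ell_1}\cdots D^{(m)}_{a_mb_m,\ell_m},\qquad L_m=\Big\lfloor\frac{\log_2\{1/\eta_m(\nu)\}}{\alpha+1}\Big\rfloor .
\end{equation}
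Because the \emph{sum} of the levels is restricted, one factor can be resolved finely only when the others are coarse. For fixed $\alpha$, and given $\Omega$ and its derivatives, the computing time is polynomial in $n$ and $p$.

\subsection{Partially observed functional data}

The estimator evaluates the curves at only $O(n^{1/(2\alpha+2)})$ points, and it tolerates measurement error.

\begin{corollary}\label{cor:noise}
Suppose that Conditions~\ref{c1} and~\ref{c2} hold and that $\Lambda$ is known. Let the curves be observed on a dyadic grid of spacing at most $h_0n^{-1/(2\alpha+4)}$, with additive centred Gaussian error vectors. Suppose that these vectors are independent of each other and of the curves, have covariance at most $MI_p$, and have the same law for every subject. Replace $\alpha+1$ by $\alpha+2$ in \eqref{cross}, and $2\alpha+2$ by $2\alpha+4$ in \eqref{rate}. Then Lemma~\ref{l:risk} and Theorems~\ref{t:fdr} and~\ref{t:power} hold, with new constants.
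\end{corollary}

Noisy observations can be simulated from full ones, so Theorem~\ref{t:lower} still applies. The threshold $p^{1-1/r}$ for jumps of fixed size is therefore unchanged. We do not claim that the modified exponents are optimal.

\appendix
\section{Technical proofs}\label{s:proofs}

\subsection{Proof of Lemma~\ref{l:jump}}

We first record some standard facts about Volterra kernels, with constants that do not depend on the matrix dimensions.

\begin{lemmaS}\label{l:calc}
(i) If $\|K\|_\alpha\le x$ and $\|K'\|_\alpha\le y$, then $\|K^*\|_\alpha\le2x$ and $\|KK'\|_\alpha\le C_\alpha xy$. The product is smooth if either factor is smooth. If $C_\alpha x\le1/2$, with $C_\alpha\geq1$, then $\|(I+K)^{-1}-I\|_\alpha\le2x$.

(ii) If $U$ is smooth, then $(I+U_>)^{-1}=I+R_>$ with $R=\sum_{m\ge1}(-1)^mU^{*m}$, where
\begin{equation}\label{conv}
U^{*m}(s+\tau,s)=\tau^{m-1}\int_{1=x_0>\dots>x_m=0}\ \prod_{i=1}^mU(s+\tau x_{i-1},s+\tau x_i)\,dx_1\cdots dx_{m-1}.
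\end{equation}
The series converges in $C^\alpha$, and $|R|_\alpha$ is bounded in terms of $\alpha$ and $|U|_\alpha$.
\end{lemmaS}

\begin{proof}
The adjoint of $V_>$ is $\widetilde V-\widetilde V_>$, where $\widetilde V(t,s)=V(s,t)^\T$. The products $SS'$, $SV'_>$ and $V_>S'$ are integrals of smooth functions over $[0,1]$, $[s,1]$ and $[0,t]$, so they are smooth. The product $V_>V'_>$ is the Volterra kernel of $\int_s^tV(t,u)V'(u,s)\,du$. Mapping each interval linearly onto $[0,1]$ and applying Leibniz's rule gives the bound on products. The Neumann series then gives the bound on the inverse.

For (ii), a change of variables shows that $(U_>)^m=(U^{*m})_>$. The simplex in \eqref{conv} has volume $1/(m-1)!$, so Leibniz's rule gives $|U^{*m}|_\alpha\le(4m)^\alpha|U|_\alpha^m/(m-1)!$. These bounds are summable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:jump}]
Let $\kappa(t)$ be the derivative of $\cov\{X(t),X(0)\}$. Conditioning on $X(0)$ subtracts from $G$ the smooth kernel $\kappa(t)\{\var X(0)\}^\dagger\kappa(s)^\T$, where $\dagger$ denotes the Moore--Penrose inverse. Thus $\Sigma_0=\Lambda+V_>+S_0$ with $S_0$ smooth. This operator is a compact perturbation of the invertible operator $\Lambda$, and it is injective by Condition~\ref{c2}. It therefore has a bounded inverse $\Theta$.

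Put $Q=(\Lambda+V_>)^{-1}=(I+R_>)\Omega$. The resolvent identities $\Theta=Q-QS_0\Theta$ and $\Theta=Q-\Theta S_0Q$ give
\[
\Theta=Q-Q(S_0-S_0\Theta S_0)Q .
\]
The rows $t\mapsto S_0(t,\cdot)$ and the columns $s\mapsto S_0(\cdot,s)$ are $C^\alpha$ maps into $L_2$. Since $\Theta$ is bounded, $S_0\Theta S_0$ has a smooth kernel. By Lemma~\ref{l:calc}(i), so does $\Theta-Q$. Hence $H=\Theta-\Omega$ is a smooth kernel plus $R(t,s)\Omega(s)1\{t>s\}$, and
\[
\theta_r(s)=\partial_1^{r-1}R(s,s)\,\Omega(s).
\]
Extracting the coefficient of $\tau^{r-1}$ in \eqref{conv} gives \eqref{poly}. Terms with $m>r$ do not contribute.

Now let $(j,k)\notin E$. Then $X_j$ and $X_k$ remain conditionally independent when $X_j(0)$ and $X_k(0)$ are added to the conditioning variables. The covariance of $(\dot X_j,\dot X_k)$ given $X(0)$ and the other curves is thus block diagonal. This covariance is a Schur complement of $\Sigma_0$, and its inverse is the $\{j,k\}$ block of $\Theta$. Hence $\Omega_{jk}+H_{jk}=0$. A compact multiplication operator on $L_2[0,1]$ is zero, so $\Omega_{jk}=0$ and $H_{jk}=0$. All jumps of $H_{jk}$ vanish.
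\end{proof}

\subsection{Proof of Lemma~\ref{l:risk}}

\emph{Step 1: a single level.} Let $g=a+b\le r-1$ and $h=h_\ell$. The right intervals lie to the right of the left intervals, so
\[
\eE\,\xi_a^+(\xi_b^-)^\T=\iint f_a^+(t)(S+V)(t,u)f_b^-(u)\,dt\,du,\qquad
\eE\,\xi_a^-(\xi_b^+)^\T=\iint f_a^-(t)S(t,u)f_b^+(u)\,dt\,du .
\]
Expand the kernels at $(s,s)$ to total degree $\alpha-1$. By \eqref{mom}, the Taylor polynomials contribute $S_{ab}+V_{ab}$ and $S_{ab}$. The remainders contribute at most $Ch^{\alpha-g}$ in spectral norm, because $\int|f_a^\pm|\le Ch^{-a}$.

For a unit vector $x$, the variable $x^\T\xi_a^\pm$ is centred Gaussian with variance at most $C\int(f_a^\pm)^2\le Ch^{-2a-1}$. Gaussian fourth moments then give $\var(x^\T\widehat V_{ab,\ell}\,y)\le Ch^{-2g-2}/\nu$ for unit vectors $x,y$.

The derivatives of $\Omega$ are bounded, so the same bias and variance bounds hold for $\widehat U_{ab,\ell}$ as an estimator of $U_{ab}$. Consequently
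\begin{equation}\label{level}
\sum_{\ell\ge0}\eE D_{ab,\ell}=U_{ab},\qquad\|\eE D_{ab,\ell}\|\le C2^{-\ell(\alpha-g)},\qquad\var(x^\T D_{ab,\ell}\,y)\le C4^{\ell(g+1)}/\nu .
\end{equation}

\emph{Step 2: bias of a product.} Fix a product of degree $m$ in \eqref{poly}. Write $L=L_m$, $\eta=\eta_m(\nu)$ and $|\ell|=\ell_1+\dots+\ell_m$. Each factor has $a_i+b_i\le r-m$, and $\alpha-r+m\ge1$. By \eqref{level} and the independence of the folds, the bias of \eqref{cross} has spectral norm at most
\[
C\sum_{|\ell|>L}2^{-|\ell|(\alpha-r+m)}\le C(L+1)^{m-1}2^{-L(\alpha-r+m)} .
\]

\emph{Step 3: variance of a product.} Fix $\ell_1,\dots,\ell_m$. Write the $i$th factor as its mean plus a centred matrix $Z_i$, and put $w_i=2^{\ell_i(r-m+1)}$. Let $x$ be a unit vector and $y$ a random vector independent of $Z_i$. Then \eqref{level} gives
\begin{equation}\label{two}
\eE(x^\T Z_iy)^2\le Cw_i^2\,\eE\|y\|^2/\nu,\qquad\eE\|Z_iy\|^2\le Cw_i^2\,p\,\eE\|y\|^2/\nu ,
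\end{equation}
where the second bound follows by summing the first over a basis.

The centred product is a sum over nonempty sets $\mathcal I\subset[m]$. The term for $\mathcal I$ has $Z_i$ in the positions $i\in\mathcal I$ and bounded deterministic matrices elsewhere. Place this term between two bounded deterministic vectors. Apply the first bound in \eqref{two} to the leftmost $Z_i$, and the second bound to each of the others. The resulting second moment is at most
\[
C\,\frac{p^{|\mathcal I|-1}}{\nu^{|\mathcal I|}}\prod_{i\in\mathcal I}w_i^2\le C\,4^{|\ell|(r-m+1)}\eta^2 .
\]
By Minkowski's inequality, each entry of \eqref{cross} multiplied by $\Omega(s)$ has standard deviation at most $C(L+1)^{m-1}2^{L(r-m+1)}\eta$.

\emph{Step 4: summing over degrees.} Since $\nu^{-1/2}\le\eta\le\eta_r(\nu)\le1$, we have $0\le L\le C\log(e\nu)$, and $2^L$ is within a factor two of $\eta^{-1/(\alpha+1)}$. The root mean squared error of each term of degree $m$ is therefore at most
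\[
C\{\log(e\nu)\}^{r-1}\eta_m(\nu)^{(\alpha-r+m)/(\alpha+1)} .
\]
As a function of $m$, $\log\eta_m(\nu)$ is affine and increasing. Hence $(\alpha-r+m)\log\eta_m(\nu)$ is convex, and its maximum over $[r]$ is attained at $m=1$ or $m=r$. The case $m=1$ gives the first term of $\rho_r(\nu,p)$. The case $m=r$ gives at most $C\rho_r(\nu,p)$, because $\eta_r(\nu)^2\le C(\nu^{-1}+p^{r-1}\nu^{-r})$. The number of terms in \eqref{poly} is bounded, which completes the proof.\qed

\subsection{Proofs of Theorems~\ref{t:fdr} and~\ref{t:power}}

\begin{proof}[Proof of Theorem~\ref{t:fdr}]
If $\nu=0$ or $\eta_r(\nu)>1$, only pairs of order zero are selected, and these are edges by Lemma~\ref{l:jump}. Otherwise, Lemma~\ref{l:risk} and Chebyshev's inequality give, in each block,
\begin{equation}\label{cheb}
\Pr\{|\widehat\theta_{r,jk}(s)-\theta_{r,jk}(s)|>\lambda\}\le1/8 .
\end{equation}
For a nonedge, Lemma~\ref{l:jump} gives $\Omega_{jk}\equiv0$ and $\theta_{r,jk}\equiv0$. The blocks are independent, so $\eE\,9^{T_{jk}(s)}\le2^N$ and $\eE W_{jk}\le1$. Every selected pair satisfies $1/|\widehat E|\le1/\hat k\le qW_{jk}/|\cA|$. Summing over the nonedges in $\cA$ and taking expectations proves the theorem.
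\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:power}]
Pairs of order zero are always selected. If $\nu\ge1$, then $\nu\ge n/(2rN)$, so $\rho_r(\nu,p)\le C\rho_r(n/N,p)$. If $\nu=0$ or $\eta_r(\nu)>1$, then $\rho_r(n/N,p)\ge c$. In that case no pair satisfies \eqref{signal} when $C_1$ is large, because $\theta_r$ is bounded.

In the remaining case, let $(j,k)$ satisfy \eqref{signal}. The function $\theta_r$ is Lipschitz and $\rho_r(n/N,p)\ge1/n$. For large $C_1$ there is thus an $i\in[n]$ with $|\theta_{r,jk}(i/n)|>2\lambda$. By \eqref{cheb} and Markov's inequality applied to $7^{N-T_{jk}(i/n)}$,
\[
\Pr\{T_{jk}(i/n)<N/2\}\le(\sqrt7/4)^N\le(2/3)^N\le q/(n|\cA|).
\]
Outside this event, $W_{jk}\ge(3/2)^N/n\ge|\cA|/q$, so the pair is selected. A union bound over $\cA$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{t:lower}}

In this subsection the constants depend only on $\alpha$, and $\varepsilon=\varepsilon(\alpha)\in(0,1)$ is small. All curves start at zero. Curves that are not specified are independent standard Brownian motions. Let $\rho'$ and $\rho''$ be the first and second terms of \eqref{rate}.

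For laws $P,P'\in\cP_0$ with covariance operators $\Sigma,\Sigma'$,
\begin{equation}\label{tv}
\TV(P^{\otimes n},P'^{\otimes n})\le C\sqrt n\,\|\Sigma-\Sigma'\|_\cS .
\end{equation}
Indeed, the normalized increments on a dyadic partition have covariance matrices that are compressions of $\Sigma$ and $\Sigma'$, with spectra in $[1/2,3/2]$. The Gaussian formula bounds their Kullback--Leibler divergence by $C\|\Sigma-\Sigma'\|_\cS^2$. Refining the partition and applying Pinsker's inequality gives \eqref{tv}.

Fix $\phi\in C^\infty(\mathbb R)$ supported in $[-1/2,1/2]$, with $\phi(0)=1$. For $h\in(0,1]$ and $g\in[\alpha]$, define
\[
K_{h,g}(t,s)=h^{\alpha+1-g}\,\frac{(t-s)^{g-1}}{(g-1)!}\,\phi\Big(\frac{t-1/2}h\Big)\phi\Big(\frac{s-1/2}h\Big)1\{t>s\}.
\]
Rescaling shows that $\|K_{h,g}\|_\alpha\le C$ and $\|K_{h,g}\|_\cS\le Ch^{\alpha+1}$.

\medskip
\emph{Step 1: two curves.} Let $X_2$ and $Z$ be independent Brownian motions, and let $\dot X_1=\varepsilon K_{h,r}\dot X_2+\dot Z$. For small $\varepsilon$ this law lies in $\cP_0$, by Lemma~\ref{l:calc}. Since $\Theta_{12}=-\varepsilon K_{h,r}$, the edge $(1,2)$ has order $r$ and $\Delta_{r,12}\ge\varepsilon h^{\alpha+1-r}$. Choose $h$ so that this bound equals $\delta$.

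By \eqref{tv}, the distance from the sample of independent Brownian motions is at most
\[
C\sqrt n\,h^{\alpha+1}\le C(\delta/\rho')^{(\alpha+1)/(\alpha+1-r)} .
\]
The distance is also at most one, and the exponent is at least one. Hence this alternative satisfies
\begin{equation}\label{lowA}
\eE_P\psi\le q+C\delta/\rho' .
\end{equation}

\medskip
\emph{Step 2: two hidden paths.} In Steps 2--4 assume that $r\ge2$ and $p\ge2rn$. Then $d=\lfloor(p-2)/(2r-2)\rfloor$ satisfies $d\ge n$ and $d\ge cp$.

A \emph{chain} consists of $r-1$ layers $Y_1,\dots,Y_{r-1}$, each of $d$ curves. Its parameter is $\vartheta=(u_1,A_2,\dots,A_{r-1})$, with $u_1\in\mathbb R^d$ and $A_l\in\mathbb R^{d\times d}$. Put $u_l=A_lu_{l-1}$ and $v=u_{r-1}$. With independent standard $d$-dimensional Brownian motions $B_l$ and $B'_l$, let
\[
Y_1=\frac{B_0+B_1}{\sqrt2},\qquad dY_l=\varepsilon A_lB_{l-1}\,dt+\frac{dB'_l+dB_l}{\sqrt2}\quad(2\le l\le r-1).
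\]
Take two independent chains, and mark the quantities of the second one by a bar. Their layers are among the curves $X_3,\dots,X_p$. For a sign $z=\pm1$, the kernel $K=K_{h,1}$ and further independent Brownian motions $Z_1,Z_2$, let
\[
\dot X_1=\varepsilon(u_1^\T B_0+\bar u_1^\T\bar B_0)+\dot Z_1,\qquad
\dot X_2=\varepsilon K\big(z\,v^\T\dot B_{r-1}+\bar v^\T\dot{\bar B}_{r-1}\big)+\dot Z_2 .
\]
Call the resulting law $P_z$. Give all entries of $\vartheta$ and $\bar\vartheta$ independent $N(0,1/d)$ priors.

Under the prior, $\eE\|u_l\|^2=1$, and every 1-Lipschitz function $f$ satisfies
\begin{equation}\label{poinc}
\var f(u_l)\le l/d .
\end{equation}
For $l=1$ this is the Gaussian Poincar\'e inequality. For $l>1$, the vector $u_l$ has the law of $\|u_{l-1}\|\zeta$, with an independent $\zeta\sim N(0,I_d/d)$. The conditional variance of $f(u_l)$ given $u_{l-1}$ has mean at most $1/d$, and the conditional mean is a 1-Lipschitz function of $u_{l-1}$. Induction proves \eqref{poinc}.

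Let $\cC$ be the convex set $\{\|u_1\|\le3,\ \max_l\|A_l\|\le3\}$. Call the parameters \emph{good} if $\vartheta,\bar\vartheta\in\cC$ and $\|v\|\ge1/2$. We have $\Pr(\|A_l\|>3)\le e^{-d/2}$ (Davidson and Szarek, 2001, Theorem~II.13), and the same bound holds for $\|u_1\|$. By \eqref{poinc}, $\eE\|v\|\ge(\eE\|v\|)^2\ge1-r/d$, so $\eE(\|v\|-1)^2\le2r/d$. The parameters are therefore good with probability at least $1-C/d$.

Let $J$ be the integration operator, with kernel $1\{t>s\}$. The law $P_z$ has $\Lambda=I_p$. Up to adjoints, its only nonzero off-diagonal covariance blocks are
\[
\cov(\dot X_1,\dot Y_1)=\frac{\varepsilon}{\sqrt2}u_1^\T J,\quad
\cov(\dot Y_l,\dot Y_{l-1})=\frac{\varepsilon}{\sqrt2}A_lJ,\quad
\cov(\dot X_2,\dot Y_{r-1})=\frac{\varepsilon z}{\sqrt2}v^\T K,
\]
and their barred analogues, in which $z$ is replaced by $1$. Each diagonal block of $G$ is $JJ^*$ or $KK^*$ times a matrix, which has norm at most $C\varepsilon^2$ for good parameters. For such parameters $\|G\|_\alpha\le C\varepsilon$, so $P_z\in\cP_0$ when $\varepsilon$ is small.

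In this block pattern, the shortest routes from $X_1$ to $X_2$ are the two chains, each with $r$ steps. Products in \eqref{poly} with fewer than $r$ factors therefore have zero $(1,2)$ entry. Hence $\theta_{l,12}\equiv0$ for $l<r$, and
\[
|\theta_{r,12}(1/2)|=\big|\{V_{00}(1/2)^r\}_{12}\big|=(\varepsilon/\sqrt2)^rh^\alpha\,\big|z\|v\|^2+\|\bar v\|^2\big| .
\]
Choose $h$ so that $(\varepsilon/\sqrt2)^rh^\alpha=4\delta$. This choice and the one in Step 1 satisfy $h\le1$ if $c=(\varepsilon/\sqrt2)^\alpha/4$. For good parameters, $(1,2)$ is then an edge of order $r$ under $P_+$, with $\Delta_{r,12}\ge\delta$.

\medskip
\emph{Step 3: $P_-$ is close to an exact null.} Let $Y$ collect both chains. Under $P_-$, the conditional covariance of $\dot X_1$ and $\dot X_2$ given $Y$ is $-\Psi$, where
\[
\Psi=\Sigma_{1Y}\Sigma_{YY}^{-1}\Sigma_{Y2}=\frac{\varepsilon^2}2\,J\{F(\bar\vartheta)-F(\vartheta)\}K^*,\qquad F(\vartheta)=u_1^\T(\Sigma_\vartheta^{-1})_{1,r-1}\,v .
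\]
Here $\Sigma_\vartheta$ is the covariance operator of $(\dot Y_1,\dots,\dot Y_{r-1})$, so that $F(\vartheta)$ acts on $L_2[0,1]$.

For good parameters, define $P_0$ by changing the $(1,2)$ covariance block of $P_-$ from $0$ to $\Psi$, and the $(2,1)$ block to $\Psi^*$. Lemma~\ref{l:calc}(i) gives $\|\Psi\|_\alpha\le C\varepsilon^2$. For small $\varepsilon$ the new covariance operator is positive and $P_0\in\cP_0$. Under $P_0$ the conditional covariance is zero, so $(1,2)\notin E$.

On $\cC$, the maps $\vartheta\mapsto\Sigma_\vartheta$ and $\vartheta\mapsto v$ are bounded and $C$-Lipschitz, and $\Sigma_\vartheta\succeq I/2$. Thus $F$ is $C$-Lipschitz from the Euclidean norm on the entries of $\vartheta$ to the operator norm. Extend $F$ outside $\cC$ by composing it with the projection onto $\cC$.

Let $(\mu_a,\varphi_a)$ and $(\mu'_b,\varphi'_b)$ be the eigenpairs of $J^*J$ and $K^*K$. The Gaussian Poincar\'e inequality gives
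\[
\eE\|J\{F(\bar\vartheta)-F(\vartheta)\}K^*\|_\cS^2=2\sum_{a,b}\mu_a\mu'_b\var\langle\varphi_a,F(\vartheta)\varphi'_b\rangle\le C\|J\|_\cS^2\|K\|_\cS^2/d\le C/d .
\]
Let $\mathbb Q_z$ be the mixture of $P_z^{\otimes n}$ under the full prior. The test has level $q$ under each $P_0$. By \eqref{tv} and the bound on the probability of parameters that are not good,
\begin{equation}\label{nearnull}
\eE_{\mathbb Q_-}\psi\le q+C\sqrt{n/d}.
\end{equation}

\medskip
\emph{Step 4: the sign cannot be seen.} We compare $\mathbb Q_+$ with $\mathbb Q_-$ after enlarging the data. For all subjects, reveal the barred chain with its parameters and Brownian motions, and reveal $B_0,\dots,B_{r-1}$. Apart from $X_2$, the information about $\vartheta$ is then contained in the mutually independent collections
\[
\cD_1=\big(B_0,\ \varepsilon u_1^\T JB_0+Z_1\big),\qquad\cD_l=\big(B_{l-1},\ \varepsilon A_lJB_{l-1}+B'_l/\sqrt2\big)\quad(2\le l\le r-1),
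\]
each taken over all subjects. Let $\cD=(\cD_1,\dots,\cD_{r-1})$. The pair $(\vartheta,\cD)$ is independent of $B_{r-1}$, of the barred quantities and of the unspecified curves. These variables and $\cD$ together determine all observations other than $X_2$, and their joint law does not depend on $z$.

Each $\cD_l$ is a Gaussian linear regression. Let $\Gamma_l$ be the sum over subjects of $\int_0^1B_lB_l^\T dt$, so that $\eE\Gamma_l=nI_d/2$. Define
\[
I_d-\Pi_1=(I_d+\varepsilon^2\Gamma_0/d)^{-1},\qquad I_d-\Pi_l=(I_d+2\varepsilon^2\Gamma_{l-1}/d)^{-1}\quad(l\ge2).
\]
Then $0\preceq\Pi_l\preceq I_d$ and $\eE\Pi_l\preceq(n/d)I_d$.

Given $\cD$, the vector $u_1$ and all rows of all $A_l$ are independent and Gaussian. The vector $u_1$ has covariance $(I_d-\Pi_1)/d$, and each row of $A_l$ has covariance $(I_d-\Pi_l)/d$. The posterior means $\hat u_1$ and $\hat A_l$ depend only on $\cD_1$ and $\cD_l$, respectively. The law of total variance gives
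\[
\eE\|\hat u_1\|^2\le n/d,\qquad\eE\hat A_l^\T\hat A_l=\eE\Pi_l\preceq(n/d)I_d .
\]

We now draw two reflected samples from the posterior. Let $\zeta_l\sim N(0,I_d/d)$ be new independent vectors, and put $\sigma_l(x)=\|(I_d-\Pi_l)^{1/2}x\|$. Define
\[
u_1^\pm=\hat u_1\pm(I_d-\Pi_1)^{1/2}\zeta_1,\qquad u_l^\pm=\hat A_lu_{l-1}^\pm\pm\sigma_l(u_{l-1}^\pm)\,\zeta_l .
\]
Given $\cD$, each of the sequences $(u_l^+)$ and $(u_l^-)$ has the posterior law of $(u_l)$. Unconditionally, each has the prior law. The sum $y_l=u_l^++u_l^-$ satisfies $y_1=2\hat u_1$ and
\[
y_l=\hat A_ly_{l-1}+\{\sigma_l(u_{l-1}^+)-\sigma_l(u_{l-1}^-)\}\zeta_l .
\]
The pair $u_{l-1}^\pm$ is independent of $\cD_l$, and $\sigma_l$ is 1-Lipschitz. Given $\cD_l$, the variables $\sigma_l(u_{l-1}^\pm)$ therefore have the same mean, and variance at most $r/d$ by \eqref{poinc}. Since $\zeta_l$ is centred and independent of the other terms,
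\[
\eE\|y_l\|^2\le\frac nd\,\eE\|y_{l-1}\|^2+\frac{4r}d .
\]
As $n\le d$, iteration gives $\eE\|y_{r-1}\|^2\le4(n/d)^{r-1}+C/d$.

Generate $X_2$ with $v=u_{r-1}^+$ when $z=1$, and with $v=u_{r-1}^-$ when $z=-1$. This produces the laws $\mathbb Q_+$ and $\mathbb Q_-$. Given the revealed variables and the $\zeta_l$, both versions of $X_2$ are Brownian motions with drift. For each subject, the two drifts differ by $\varepsilon K(y_{r-1}^\T\dot B_{r-1})$, and $y_{r-1}$ is independent of $B_{r-1}$. The Cameron--Martin formula and the convexity of the Kullback--Leibler divergence give
\[
\mathrm{KL}(\mathbb Q_+,\mathbb Q_-)\le\frac{\varepsilon^2}2\,n\|K\|_\cS^2\,\eE\|y_{r-1}\|^2\le C\Big(h^{2\alpha+2}\frac{n^r}{p^{r-1}}+\frac np\Big).
\]
The first term is at most $C(\delta/\rho'')^{(2\alpha+2)/\alpha}$. By Pinsker's inequality, and because total variation is at most one,
\[
\TV(\mathbb Q_+,\mathbb Q_-)\le C\big(\delta/\rho''+\sqrt{n/p}\big).
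\]
Combine this with \eqref{nearnull}, and recall that the parameters are good with probability at least $1-C/d$. For some good parameters, the alternative $P=P_+$ satisfies
\begin{equation}\label{lowB}
\eE_P\psi\le q+C\big(\delta/\rho''+\sqrt{n/p}\big).
\end{equation}

\medskip
\emph{Step 5: conclusion.} Put $x=\delta/\rho_r(n,p)$. We may assume that $x\le1$. If $\rho'\ge\rho''$, which includes the case $r=1$, then \eqref{lowA} proves the theorem.

Now let $\rho''>\rho'$, and note that $\rho_r(n,p)\le2\rho'\{1\vee(p/n)\}^{(r-1)/2}$. If $p/n\le2rx^{-2/r}$, then $\delta/\rho'\le Cx^{1/r}$, and \eqref{lowA} again suffices. Otherwise $p\ge2rn$, $\sqrt{n/p}\le x^{1/r}$ and $\delta/\rho''\le2x$, so \eqref{lowB} proves the theorem.\qed

\subsection{Proofs of Corollaries~\ref{cor:minimax} and~\ref{cor:noise}}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{t:lower}, with $\delta$ a small multiple of $\min\{1,\rho_r(n,p)\}$. For the upper bound, apply Theorems~\ref{t:fdr} and~\ref{t:power} with $|\cA|=1$. Then $N\le C\log(en)$ and $\rho_r(n/N,p)\le N^{r/2}\rho_r(n,p)$. Finally, $\delta_r^*\le C$ because $\theta_r$ is bounded on $\cP$.
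\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
Since $2^{L_m}\le n^{1/(2\alpha+4)}$, the grid contains every point that the estimator uses. The middle interval separates the points used by $\xi^+$ from those used by $\xi^-$, so the measurement errors do not change the means in the proof of Lemma~\ref{l:risk}.

The variance of $x^\T\xi_a^\pm$ is now at most $Ch^{-2a-2}$. This replaces $g+1$ by $g+2$ in \eqref{level}, and $r-m+1$ by $r-m+2$ in Step 3 of that proof. With the new $L_m$, the terms of degree $m$ have error at most $C\{\log(e\nu)\}^{r-1}\eta_m(\nu)^{(\alpha-r+m)/(\alpha+2)}$. The remaining arguments are unchanged.
\end{proof}

\section*{References}
\begin{description}\setlength{\itemsep}{0pt}
\item Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs, {\it Annals of Statistics} {\bf43}: 2055--2085.
\item Baxter, G. (1956). A strong limit theorem for Gaussian processes, {\it Proceedings of the American Mathematical Society} {\bf7}: 522--527.
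\item Bresler, G., Gamarnik, D. and Shah, D. (2018). Learning graphical models from the Glauber dynamics, {\it IEEE Transactions on Information Theory} {\bf64}: 4072--4080.
\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection, {\it Journal of the Royal Statistical Society: Series B} {\bf80}: 551--577.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces, {\it Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366.
\item Eldan, R. (2015). An efficiency upper bound for inverse covariance estimation, {\it Israel Journal of Mathematics}; arXiv:1112.0669.
\item Fang, Q., Jiang, Q. and Qiao, X. (2024). Large-scale multiple testing of cross-covariance functions with applications to functional network models, arXiv:2407.19399.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime, {\it Advances in Neural Information Processing Systems} {\bf31}.
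\item Li, J. and Maathuis, M. H. (2021). GGM knockoff filter: False discovery rate control for Gaussian graphical models, {\it Journal of the Royal Statistical Society: Series B} {\bf83}: 534--558.
\item Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis, {\it Journal of the Royal Statistical Society: Series B} {\bf84}: 1821--1850.
\item Malfait, N. and Ramsay, J. O. (2003). The historical functional linear model, {\it Canadian Journal of Statistics} {\bf31}: 115--128.
\item Qiao, X., Guo, S. and James, G. M. (2019). Functional graphical models, {\it Journal of the American Statistical Association} {\bf114}: 211--222.
\item Qiao, X., Long, M. and Li, Q. (2024). Functional knockoffs selection with applications to functional data analysis in high dimensions, arXiv:2406.18189.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals, {\it IMS Collections} {\bf2}: 335--421.
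\item Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors, {\it Annals of Mathematical Statistics} {\bf37}: 66--89.
\item Solea, E. and Li, B. (2022). Copula Gaussian graphical models for functional data, {\it Journal of the American Statistical Association} {\bf117}: 781--793.
\item Tyloo, M., Delabays, R. and Jacquod, P. (2021). Reconstructing network structures from partial measurements, {\it Chaos} {\bf31}; arXiv:2007.16136.
\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios, {\it Bernoulli} {\bf24}: 3683--3710.
\item Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values, {\it Journal of the Royal Statistical Society: Series B} {\bf84}: 822--852.
\item Zapata, J., Oh, S.-Y. and Petersen, A. (2022). Partial separability and functional graphical models for multivariate Gaussian processes, {\it Biometrika} {\bf109}: 665--681.
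\end{description}

\end{document}
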